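\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A small ball approach to $\Sigma\Delta$ quantization for compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the polynomial error bounds for $\Sigma\Delta$ quantized compressed sensing hold for every matrix with independent columns that individually satisfy a small ball condition. Neither the restricted isometry property nor any moment assumption is needed. The proof rests on a new bound for the smallest singular value of such matrices. As an application, we determine the worst-case order of the error when the columns are random words of a binary code with given redundancy.
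\end{abstract}

\section{Introduction}

\subsection{Compressed sensing}

In compressed sensing \cite{CRT,Donoho}, a vector $x\in\R^N$ with at most $s$ non-zero entries is recovered from $m\ll N$ measurements $\Phi x$. The usual sufficient condition is the restricted isometry property (RIP), which asks that a normalized version of $\Phi$ nearly preserve the length of all sparse vectors. Matrices with independent subgaussian entries have it once $m\gtrsim s\log(eN/s)$, see \cite{FR}.

The upper inequality in the RIP requires light tails, but recovery depends mainly on the lower one. For matrices with independent \emph{rows}, the lower inequality follows from anti-concentration alone, as shown by Lecu\'e and Mendelson \cite{LM}. Tikhomirov \cite{Tikhomirov} bounded the smallest singular value without moment assumptions for matrices with independent, identically distributed entries. For matrices with independent \emph{columns}, the bounds of the right order that we know of use tail or moment assumptions \cite{ALPT,Livshyts}. We will replace these by a bound on the following quantity.

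\begin{definition}
For a random vector $X\in\R^d$, an integer $k\ge0$ and $\tau>0$, let
\[
Q_k(X,\tau)=\sup_E\ \Prob\big(\dist(X,E)\le\tau\big),
\]
where $E$ ranges over the affine subspaces of dimension at most $k$. In particular, $Q_0$ is L\'evy's concentration function.
\end{definition}

\subsection{Quantization}

A $\Sigma\Delta$ scheme of order $r$ replaces the measurements by elements of an alphabet $\Delta\mathbb Z$, compensating in each step for the preceding rounding errors. Its mathematical theory was first developed for bandlimited functions \cite{DD}. For frames, the error is well controlled by reconstructing with the Sobolev dual \cite{BLPY}.

G\"unt\"urk et al.\ \cite{GLPSY} brought these ideas to Gaussian compressed sensing matrices, and Krahmer et al.\ \cite{KSY} extended the result to subgaussian entries. Feng and Krahmer \cite{FK} then identified the relevant object. Let $D$ be the finite difference matrix, and let $W_\ell=P_\ell V^*_{D^{-r}}$ be the $\ell\times m$ matrix whose rows are the $\ell$ leading right singular vectors of $D^{-r}$. They proved that if both $\Phi$ and $W_\ell\Phi$ have the RIP after normalization, then the error is
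\begin{equation}\label{rate}
O\big(\Delta\,(m/\ell)^{-r+1/2}\big)
\end{equation}
for sparse signals whose non-zero entries are large enough. Saab et al.\ \cite{SWY} removed this size condition by a convex decoder. They obtained \eqref{rate} with $\ell\asymp s\log(eN/s)$ for subgaussian entries. The later results for structured matrices \cite{FKS,HS,AY} also rest on restricted isometry estimates for a matrix derived from $\Phi$.

Multiplication by $W_\ell$ mixes the rows of $\Phi$ but keeps independent columns independent. Accordingly, Section 5 of \cite{FK} sketches an extension to independent subgaussian columns, with a small ball condition on each $W_\ell\Phi_j$ as a supplementary hypothesis.

\subsection{Contributions}

We ask whether a small ball condition on the vectors $W_\ell\Phi_j$ can be the \emph{only} hypothesis, and show that it can.

Throughout, $1\le s\le\ell\le m\le N$, and $q$ is the greedy $r$th order $\Sigma\Delta$ quantization of $\Phi x$ with step size $\Delta$. We call $z\in\R^N$ \emph{feasible} if
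\[
\|D^{-r}(\Phi z-q)\|_2\le\tfrac12\Delta\sqrt m .
\]
The signal $x$ is feasible, and so is the Sobolev dual reconstruction on its support (Section \ref{sec:sd}).

\begin{theorem}\label{main}
Let $\Phi\in\R^{m\times N}$ have independent columns. Suppose that for some $\kappa>0$ and $L\ge Cs\log(eN)$,
\begin{equation}\label{sb}
Q_{2s}\big(W_\ell\Phi_j,\kappa\sqrt\ell\,\big)\le e^{-L},\qquad j=1,\dots,N.
\end{equation}
Then with probability at least $1-e^{-L/16}$, every $s$-sparse $x$ and every feasible $s$-sparse $\hat x$ satisfy
\[
\|x-\hat x\|_2\le \frac{C_r\Delta}{\kappa}\Big(\frac m\ell\Big)^{-r+\frac12}.
\]
\end{theorem}

The columns may have different distributions, dependent entries, and no finite moments. Condition \eqref{sb} is stronger than the condition at the origin used in \cite{FK}, but it replaces subgaussianity entirely. The required order of $L$ is optimal when, say, $s\le N^{0.99}$ (Remark \ref{level}).

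If the support is unknown, finding a sparse feasible vector is a combinatorial problem. A bound on the column lengths lets us use the convex decoder of \cite{SWY} instead. In that case it suffices to test balls in \eqref{sb}.

\begin{theorem}\label{convex}
Let $\Phi$ have independent columns and let $K\ge\kappa>0$. Suppose that $Q_0(W_\ell\Phi_j,\kappa\sqrt\ell)\le e^{-L}$ for all $j$, where $L\ge C's\log(eN/s)$ and $C'$ depends only on $K/\kappa$. Then with probability at least
\[
1-e^{-L/8}-\Prob\big(\max_j\|W_\ell\Phi_j\|_2>K\sqrt\ell\,\big),
\]
for every $x\in\R^N$, each feasible $\hat x$ of minimal $\ell_1$-norm satisfies
\[
\|x-\hat x\|_2\le \frac{C_r\Delta}{\kappa}\Big(\frac m\ell\Big)^{-r+\frac12}+\min_{|T|=s}\frac{\|x_{T^c}\|_1}{\sqrt s}.
\]
\end{theorem}

For subgaussian entries, this recovers the noiseless bound of \cite{SWY}. Its hypotheses are also stable under restricting each column to an arbitrary set that is not too small, such as the sign patterns a device is able to generate. The next theorem gives the cost of such a restriction.

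\begin{theorem}\label{codes}
Let $s\ge2$ and $h\ge0$. Put $\ell_*=s\log(eN/s)+h$ and assume $m\ge C\ell_*$. Draw the columns of $\Phi$ independently and uniformly from a set $\mathcal C\subset\{-1,1\}^m$ with $|\mathcal C|\ge2^{m-h}$.
\begin{enumerate}
\item[(i)] For every such $\mathcal C$, with probability at least $1-e^{-\ell_*}$, the decoder of Theorem \ref{convex} recovers all $s$-sparse signals with error at most $C_r\Delta(m/\ell_*)^{-r+1/2}$.
\item[(ii)] For some such $\mathcal C$, with probability at least $1/2$, every decoder has error at least $c_r\Delta(m/\ell_*)^{-r+1/2}$ on some $s$-sparse signal.
\end{enumerate}
\end{theorem}

Thus the redundancy $h$ is paid only once. A direct comparison with Bernoulli matrices pays for it in each active column and gives $sh$ in place of $h$. The RIP cannot give (i) either. If all words start with $h$ ones, then a normalized sum of $s$ columns has squared length at least $sh$, so $\Phi/\sqrt m$ fails the RIP as soon as $sh\ge2m$.

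Theorem \ref{main} comes from the following statement about general random matrices, which is our main technical result.

\begin{theorem}\label{rmt}
If $A\in\R^{d\times s}$ has independent columns, then for all $\tau>0$,
\[
\Prob\big(\smin(A)\le\tau/10\big)\le (Cd^6)^s\,\max_j Q_s(A_j,\tau)^{1/8}.
\]
\end{theorem}

The standard use of such a hypothesis is to bound the distance from each column to the span of the others, as in \cite{RV08}. This gives only $\smin(A)\ge\tau/\sqrt s$, and hence an extra factor $\sqrt s$ in \eqref{rate}. Theorem \ref{rmt} removes that factor.

\subsection{Organization}

Section \ref{sec:background} collects the known results that we use. Theorems \ref{main}, \ref{convex} and \ref{rmt} are proved in Section \ref{sec:analysis}, and Theorem \ref{codes} in Section \ref{sec:codes}. Section \ref{sec:general} treats continuous and heavy-tailed distributions, and Section \ref{sec:conclusion} concludes.

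\section{Background and previous results}\label{sec:background}

\subsection{Notation}

We write $A_j$ for the $j$th column of $A$, $A_T$ for the submatrix of columns indexed by $T$, and $\smin(A)=\min_{\|x\|_2=1}\|Ax\|_2$. The closed Euclidean unit ball of $\R^n$ is $B^n$. Its volume is at most $(2\pi e/n)^{n/2}$. The letters $C,c$ denote positive absolute constants, and $C_r,c_r$ denote positive constants that depend only on $r$. Their values may change between occurrences. Shannon entropy, in bits, is denoted by $H$.

\subsection{$\Sigma\Delta$ Quantization}\label{sec:sd}

Let $D\in\R^{m\times m}$ be given by $(Du)_i=u_i-u_{i-1}$ with $u_0=0$. On input $y\in\R^m$, the greedy scheme produces $q\in(\Delta\mathbb Z)^m$ and a state vector $u$ with
\[
D^ru=y-q .
\]
It chooses $q_1,q_2,\dots$ in turn so as to minimize $|u_1|,|u_2|,\dots$. Hence $\|u\|_\infty\le\Delta/2$, and $x$ is feasible when $y=\Phi x$. Our upper bounds use nothing else about the scheme. They therefore hold for other stable schemes, with $\Delta/2$ replaced by the bound on the state.

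\subsubsection{Estimating the error and the Sobolev dual}

The Sobolev dual reconstruction on a set $T$ is $\hat x_T=(D^{-r}\Phi_T)^\dagger D^{-r}q$. It minimizes $\|D^{-r}(\Phi z-q)\|_2$ among vectors supported on $T$, so it is feasible if $T$ contains the support of $x$.

\begin{proposition}[\cite{GLPSY}]\label{singular}
The $\ell$th largest singular value of $D^{-r}$ is at least $c_r(m/\ell)^r$.
\end{proposition}

As observed in \cite{FK}, it follows that $\|D^{-r}y\|_2\ge c_r(m/\ell)^r\|W_\ell y\|_2$ for all $y$. Every feasible $\hat x$ satisfies $\|D^{-r}\Phi(x-\hat x)\|_2\le\Delta\sqrt m$, and therefore
\begin{equation}\label{tube}
\|W_\ell\Phi(x-\hat x)\|_2\le C_r\Delta\sqrt\ell\,\Big(\frac m\ell\Big)^{-r+\frac12}.
\end{equation}

\subsubsection{Recovery without the support}

The next result passes from sparse vectors to arbitrary ones. It is based on Maurey's empirical method.

\begin{proposition}[{\cite[Lemma 2.7]{LM}}]\label{maurey}
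Let $A$ have $N$ columns, each of length at most $R$, and let $2\le k\le N$. If $\|Az\|_2\ge\lambda\|z\|_2$ for all $k$-sparse $z$, then for all $v\in\R^N$,
\[
\|Av\|_2^2\ge\lambda^2\|v\|_2^2-\frac{R^2}{k-1}\|v\|_1^2 .
\]
\end{proposition}

\subsection{Two inequalities}

Let $\hat f(\xi)=\int e^{i\langle\xi,y\rangle}f(y)\,dy$ and $\gamma_b(y)=e^{-b\|y\|_2^2}$. We need the Hausdorff--Young inequality with its sharp constant.

\begin{proposition}[\cite{Beckner}]\label{beckner}
Let $2\le\alpha<\infty$ and $1/\alpha+1/\alpha'=1$. For all $f\in L^{\alpha'}(\R^d)$ and $b>0$,
\[
\|\hat f\|_\alpha/\|\hat\gamma_b\|_\alpha\le\|f\|_{\alpha'}/\|\gamma_b\|_{\alpha'} .
\]
\end{proposition}

For binary columns, we use two consequences of the Hanson--Wright inequality.

\begin{proposition}[{\cite[Section 2]{RV13}}]\label{hw}
If $W\in\R^{k\times m}$ has orthonormal rows and $X$ is uniform on $\{-1,1\}^m$, then
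\[
Q_0\big(WX,\sqrt k/3\big)\le2e^{-ck}\qquad\text{and}\qquad\Prob\big(\|WX\|_2>2\sqrt k\,\big)\le2e^{-ck}.
\]
\end{proposition}

\section{Small ball error analysis}\label{sec:analysis}

We first bound $\|Ax\|_2$ from below for one vector $x$. A net argument then handles all $x$ when the columns are bounded. Finally, we remove the bound on the columns.

\subsection{A single linear combination}

Concentration functions of sums in Hilbert space are a classical subject, see \cite{Siegel}. We need a version that keeps exponentially small probabilities exponentially small at the natural scale of the sum. Applying H\"older's inequality to characteristic functions is Esseen's method. Sharp constants were used by Bobkov and Chistyakov \cite{BC} to prove the analogous statement for bounded densities.

\begin{lemma}\label{sum}
Let $X_1,\dots,X_n\in\R^d$ be independent with $Q_0(X_j,\tau)\le p$. If $\sum_ja_j^2=1$, then $S=\sum_ja_jX_j$ satisfies $Q_0(S,\tau/4)\le\sqrt2\,p^{1/4}$.
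\end{lemma}

\begin{proof}
We may assume that $p<1$ and that all $a_j$ are non-zero. For a random vector $X$ with independent copy $X'$, put $\Psi_X(\beta)=\E e^{-\beta\|X-X'\|_2^2}$. We claim that for $\beta>0$,
\begin{equation}\label{psi}
\Psi_S(2\beta)\le\prod_j\Psi_{X_j}(\beta)^{a_j^2}.
\end{equation}
Let $\varphi_j$ be the characteristic function of $X_j$ and let $g$ be a standard Gaussian vector. By H\"older's inequality,
\begin{equation}\label{holder}
\Psi_S(2\beta)=\E\prod_j|\varphi_j(2\sqrt\beta a_jg)|^2\le\prod_j\Big(\E|\varphi_j(2\sqrt\beta a_jg)|^{2/a_j^2}\Big)^{a_j^2}.
\end{equation}

Fix $j$. Set $\theta=a_j^2$, $\alpha=2/\theta$, $b=4\beta$, and $f_t(y)=\E\gamma_t(y-X_j)$ for $t>0$. Then $\hat f_b=\varphi_j\hat\gamma_b$. Moreover, $|\hat\gamma_b(\xi)|^\alpha$ is proportional to $e^{-\alpha\|\xi\|_2^2/(4b)}$, and hence to the density of $2\sqrt\beta a_jg$. Proposition \ref{beckner} gives
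\begin{equation}\label{ratio}
\E|\varphi_j(2\sqrt\beta a_jg)|^{\alpha}=\frac{\|\hat f_b\|_\alpha^\alpha}{\|\hat\gamma_b\|_\alpha^\alpha}\le\frac{\|f_b\|_{\alpha'}^\alpha}{\|\gamma_b\|_{\alpha'}^\alpha}.
\end{equation}
Let $t=\alpha'b$ and $I=\int\gamma_t$. Direct integration shows that
\[
\|\gamma_b\|_{\alpha'}=I^{1/\alpha'},\qquad\|f_t\|_1=I,\qquad\|f_{t/2}\|_2^2=I\,\Psi_{X_j}(t/4).
\]
Since $1/\alpha'=(1-\theta)+\theta/2$, we have $b=(1-\theta)t+\theta t/2$. H\"older's inequality gives first $f_b\le f_t^{1-\theta}f_{t/2}^\theta$ pointwise, and then
\[
\|f_b\|_{\alpha'}\le\|f_t\|_1^{1-\theta}\|f_{t/2}\|_2^\theta=I^{1/\alpha'}\,\Psi_{X_j}(t/4)^{1/\alpha}.
\]
So \eqref{ratio} is at most $\Psi_{X_j}(\alpha'\beta)\le\Psi_{X_j}(\beta)$. With \eqref{holder}, this proves \eqref{psi}.

Now take $\beta=\tau^{-2}\log(1/p)$. Then $\Psi_{X_j}(\beta)\le\Prob(\|X_j-X_j'\|_2\le\tau)+p\le2p$, and so
\[
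Q_0(S,\tau/4)^2\le\Prob\big(\|S-S'\|_2\le\tau/2\big)\le e^{\beta\tau^2/2}\,\Psi_S(2\beta)\le2\sqrt p.\qedhere
\]
\end{proof}

\subsection{Bounded columns}

We discretize the sphere by random rounding, following Livshyts \cite{Livshyts}. This needs the lengths of the columns but not the operator norm.

\begin{lemma}\label{bounded}
Let $A\in\R^{d\times n}$ have independent columns with $Q_0(A_j,\tau)\le p$. For $R\ge\tau$,
\[
\Prob\big(\smin(A)\le\tau/8\ \text{ and }\max_j\|A_j\|_2\le R\big)\le\sqrt2\,(72R/\tau)^np^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $\eta=\tau/(8R\sqrt n)$ and $\mathcal N=\{w\in\eta\mathbb Z^n:7/8\le\|w\|_2\le9/8\}$. The cubes of side $\eta$ centered at these points lie in $2B^n$. Comparing volumes gives $|\mathcal N|\le(72R/\tau)^n$.

On the event in question, choose a unit vector $x$ with $\|Ax\|_2\le\tau/8$. Round its coordinates independently and without bias to adjacent points of $\eta\mathbb Z$. The resulting vector $w$ always lies in $\mathcal N$. The mean of $\|A(w-x)\|_2^2$ over the rounding is at most $n\eta^2R^2/4=(\tau/16)^2$. Hence some $w\in\mathcal N$ satisfies
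\[
\|Aw\|_2\le3\tau/16\le\|w\|_2\,\tau/4 .
\]
For each fixed $w$, this has probability at most $\sqrt2p^{1/4}$ by Lemma \ref{sum}. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
Put $A=W_\ell\Phi$, $R=K\sqrt\ell$, $\lambda=\kappa\sqrt\ell/8$, and
\[
k=\min\big\{N,\ 1+\lceil16s(R/\lambda)^2\rceil\big\}.
\]
Then $s\le k\le C(K/\kappa)^2s$. By Lemma \ref{bounded}, the probability that all columns of $A$ have length at most $R$ while $\smin(A_T)\le\lambda$ for some $|T|=k$ is at most
\[
\sqrt2\,(eN/k)^k(72K/\kappa)^ke^{-L/4}\le e^{-L/8},
\]
provided $C'$ is large enough. So with the asserted probability, Proposition \ref{maurey} yields
\[
\|v\|_2\le\frac{\|Av\|_2}{\lambda}+\frac{\|v\|_1}{4\sqrt s}\qquad\text{for all }v\in\R^N.
\]
(If $k=N$, this holds even without the last term.)

Take $v=\hat x-x$ and any $T$ with $|T|=s$. From $\|\hat x\|_1\le\|x\|_1$ we get $\|v_{T^c}\|_1\le\|v_T\|_1+2\|x_{T^c}\|_1$, and thus $\|v\|_1\le2\sqrt s\|v\|_2+2\|x_{T^c}\|_1$. Consequently,
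\[
\|v\|_2\le\frac{2\|Av\|_2}{\lambda}+\frac{\|x_{T^c}\|_1}{\sqrt s},
\]
and \eqref{tube} gives the result.
\end{proof}

\subsection{Arbitrary columns}

For unbounded columns, no fixed net is fine enough. Instead, we cover the space of matrices by product sets, which we call boxes. Conditioning on a box preserves the independence of the columns. Each box will be long in the directions spanned by its center and of bounded width in all others, so Lemma \ref{bounded} applies after a projection.

Conditioning could destroy the small ball property. We will see that this rarely happens near an almost singular matrix, because each column of such a matrix is nearly a combination of the others. The shape of the boxes varies slowly, in the sense of H\"ormander \cite[Section 1.4]{Hormander}. This lets us average over them at the cost of a constant factor.

\begin{proof}[Proof of Theorem \ref{rmt}]
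By scaling, let $\tau=1$, and put $p=\max_jQ_s(A_j,1)$. We may assume $d\ge s+1$, since otherwise $p=1$.

\medskip\noindent\emph{Step 1: Removing small coefficients.}
For $1\le n\le s$, let $\mathcal B_n$ be the set of $M\in\R^{d\times n}$ such that $\|My\|_2\le1/8$ for some unit vector $y$ with $\min_j|y_j|\ge1/d$. We will show that
\begin{equation}\label{goal}
\Prob(Y\in\mathcal B_n)\le(Cd^6)^np^{1/8}
\end{equation}
whenever $Y\in\R^{d\times n}$ has independent columns with $Q_n(Y_j,1)\le p$.

To see that this suffices, suppose $\|Ax\|_2\le1/10$ for a unit vector $x$, and let $J=\{j:|x_j|\ge1/d\}$. Then $\|x_J\|_2^2\ge1-s/d^2\ge3/4$. If $P$ is the orthogonal projection whose kernel is the range of $A_{J^c}$, then $\|PA_Jx_J\|_2\le1/10\le\|x_J\|_2/8$. Hence $PA_J\in\mathcal B_{|J|}$.

Now fix $J$ and condition on $A_{J^c}$. The columns of $PA_J$ are independent. They satisfy $Q_{|J|}(PA_j,1)\le p$, because $\dist(A_j,E+\ker P)\le\dist(PA_j,E)$ for every affine subspace $E$. So the theorem follows from \eqref{goal} and a union bound over at most $2^s$ sets $J$.

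\medskip\noindent\emph{Step 2: Most matrices in $\mathcal B_n$ have heavy neighborhoods.}
Let $\mu_j$ be the law of $Y_j$. Put $\varepsilon=1/(2d^5)$, and attach to each $M\in\R^{d\times n}$ the symmetric convex body
\[
G(M)=\varepsilon MB^n+dB^d .
\]
Let $\mathcal H$ be the Borel set of all $M$ with $\mu_j(M_j+G(M))\ge\sqrt p$ for every $j$. We claim that
\begin{equation}\label{light}
\Prob(Y\in\mathcal B_n\setminus\mathcal H)\le n(10d^6)^n\sqrt p .
\end{equation}

Fix $j$ and condition on $Y^{(j)}$, the matrix $Y$ with its $j$th column set to zero. If $Y\in\mathcal B_n$, with corresponding vector $y$, then
\[
Y_j=\frac{Yy-Y^{(j)}y}{y_j}\in dY^{(j)}B^n+\tfrac d8B^d .
\]
The ball $dB^n$ is covered by $(1+4d/\varepsilon)^n\le(10d^6)^n$ balls of radius $\varepsilon/2$. So the set on the right is covered by that many translates of $\frac12G(Y^{(j)})$, and these depend only on $Y^{(j)}$.

Any translate containing $Y_j$ lies in $Y_j+G(Y^{(j)})\subset Y_j+G(Y)$. Thus, if $\mu_j(Y_j+G(Y))<\sqrt p$, then $Y_j$ falls into one of the translates of measure less than $\sqrt p$. This has probability at most $(10d^6)^n\sqrt p$. Summing over $j$ proves \eqref{light}.

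\medskip\noindent\emph{Step 3: The boxes cover evenly.}
For $0<t\le2d^2$, define
\[
\Pi_t(M)=\{M':M_j'\in M_j+tG(M)\text{ for all }j\}.
\]
This box has Lebesgue measure $t^{nd}v(M)$, where $v(M)=\operatorname{vol}(G(M))^n$. Let $\delta=d^{-2}\le1/4$. If $M'\in\Pi_t(M)$ and $a\in B^n$, then
\[
\varepsilon(M'-M)a\in\varepsilon t\|a\|_1G(M)\subset\delta G(M).
\]
Hence $G(M')\subset G(M)+\delta G(M)$ and $G(M)\subset G(M')+\delta G(M)$. Comparing support functions, we obtain
\begin{equation}\label{slow}
(1-\delta)G(M)\subset G(M')\subset(1+\delta)G(M)\qquad\text{for }M'\in\Pi_t(M).
\end{equation}

Fix a matrix $Z$ and consider $\mathcal S=\{M:Z\in\Pi_t(M)\}$. Applying \eqref{slow} once with center $Z$ and once with center $M$ gives
\[
\Pi_{(1-\delta)t}(Z)\subset\mathcal S\subset\Big\{M:M_j\in Z_j+\tfrac{t}{1-\delta}G(Z)\text{ for all }j\Big\}.
\]
It also gives $(1-\delta)^{nd}\le v(Z)/v(M)\le(1+\delta)^{nd}$ for $M\in\mathcal S$. Since $nd\le1/\delta$, it follows that
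\begin{equation}\label{even}
e^{-3}t^{nd}\le\int\mathbf 1\{Z\in\Pi_t(M)\}\,\frac{dM}{v(M)}\le e^3t^{nd}\qquad\text{for every }Z.
\end{equation}
Here we used $(1-\delta)^2\ge e^{-3\delta}$ and $\frac{1+\delta}{1-\delta}\le e^{3\delta}$ for $\delta\le1/4$.

\medskip\noindent\emph{Step 4: Conditioning on a box.}
Take $t=d^2$, so that $t+2\le2d^2$. We claim that for every $M$,
\begin{equation}\label{local}
\Prob\big(Y\in\mathcal B_n\cap\mathcal H\cap\Pi_t(M)\big)\le\sqrt2\,(144d^3)^np^{1/8}\ \Prob\big(Y\in\Pi_{t+2}(M)\big).
\end{equation}
This is trivial unless $\Pi_t(M)$ contains some $M'\in\mathcal H$. In that case, \eqref{slow} gives $M_j'+G(M')\subset M_j+(t+2)G(M)$. So each factor of $\Pi_{t+2}(M)$ has $\mu_j$-measure at least $\sqrt p$.

Condition on $Y\in\Pi_{t+2}(M)$, and let $P$ be the orthogonal projection whose kernel is the range of $M$. Under the conditional law, the vectors $PY_j$ are independent and satisfy
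\[
\|PY_j\|_2\le(t+2)d\le2d^3,\qquad Q_0(PY_j,1)\le p/\sqrt p=\sqrt p .
\]
The second bound holds because $\|PY_j-z\|_2\le1$ places $Y_j$ within distance $1$ of $z+\ker P$, which has dimension at most $n$. Since $Y\in\mathcal B_n$ implies $\smin(PY)\le1/8$, Lemma \ref{bounded} proves \eqref{local}.

Finally, integrate \eqref{local} against $dM/v(M)$. By Tonelli's theorem, \eqref{even}, and $(1+2/t)^{nd}\le e^2$,
\[
\Prob(Y\in\mathcal B_n\cap\mathcal H)\le\sqrt2\,e^8(144d^3)^np^{1/8}.
\]
Together with \eqref{light}, this proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Condition \eqref{sb} forces $2s<\ell\le N$. Apply Theorem \ref{rmt} to $W_\ell\Phi_T$ for all $|T|=2s$. Outside an event of probability
\[
N^{2s}(C\ell^6)^{2s}e^{-L/8}\le e^{-L/16},
\]
all $2s$-sparse $v$ satisfy $\|W_\ell\Phi v\|_2\ge\frac1{10}\kappa\sqrt\ell\,\|v\|_2$. Take $v=x-\hat x$ and use \eqref{tube}.
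\end{proof}

\section{Matrices drawn from binary codes}\label{sec:codes}

The upper bound now reduces to an estimate for a single column.

\begin{proof}[Proof of Theorem \ref{codes}(i)]
Any event concerning one column is at most $2^h$ times as likely as under the uniform distribution on $\{-1,1\}^m$. By Proposition \ref{hw},
\[
Q_0\big(W_\ell\Phi_j,\tfrac13\sqrt\ell\,\big)\le2^{h+1}e^{-c\ell},\qquad
\Prob\big(\max_j\|W_\ell\Phi_j\|_2>2\sqrt\ell\,\big)\le N2^{h+1}e^{-c\ell}.
\]
Note that $\log N\le s\log(eN/s)$. Let $\ell$ be a sufficiently large constant multiple of $\ell_*$, rounded up. Then Theorem \ref{convex} applies with $\kappa=1/3$, $K=2$ and $L=c\ell/2$, and its failure probability is at most $e^{-\ell_*}$.
\end{proof}

For the lower bound, we show that $O(n)$ bits describe an iterated random walk with uniform accuracy $(m/n)^{r-1/2}$. This rate is familiar from the quantization of integrated Brownian motion. We prove the discrete version that we need.

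\begin{lemma}\label{coding}
For $1\le n\le m$, there is a map $F$ from $\R^m$ to a countable set with the following properties.
\begin{enumerate}
\item[(a)] If $F(y)=F(y')$, then $\|D^{-r}(y-y')\|_\infty\le C_r(m/n)^{r-1/2}$.
\item[(b)] If a random vector $Y$ satisfies $\E\langle a,Y\rangle^8\le105\|a\|_2^8$ for all $a$, then $H(F(Y))\le C_rn$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $y$ by zero to $\mathbb Z$, and let $f$ be its $r$-fold partial sum. Thus $f=D^{-r}y$ on $\{1,\dots,m\}$. Let $b$ be the power of two with $m/n\le b<2m/n$. For $0\le i\le\log_2b$, split $\{1,\dots,nb\}$ into $n2^i$ consecutive intervals of length $b2^{-i}$, said to be of level $i$. Writing $[\,\cdot\,]$ for rounding to a nearest integer, let $F(y)$ be the list of all numbers
\[
\xi_I=\Big[2^{i/8}b^{-1/2}\sum_{t\in I}y_t\Big]\quad(I\text{ of level }i),\qquad\zeta_k=\big[b^{1/2-r}f(kb)\big]\quad(1\le k\le n).
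\]

(a) Let $z=y-y'$, and let $g$ be its $r$-fold partial sum. Then $|\sum_{t\in I}z_t|\le2^{-i/8}\sqrt b$ for $I$ of level $i$, and $|g(kb)|\le b^{r-1/2}$ for all integers $k\le n$.

Fix $1\le k\le n$, put $t_0=(k-r)b$, and consider the window $[t_0,kb]$. For $t$ in the window, the positive part of $(t_0,t]$ is a union of at most $r$ intervals of level $0$ and at most one interval of each other level. So the sum of $z$ over $(t_0,t]$ is at most $C_r\sqrt b$ in absolute value. Consequently, the $r$-fold partial sum $\tilde g$ of $z\mathbf 1_{(t_0,\infty)}$ is bounded by $C_rb^{r-1/2}$ on the window.

On the window, $g-\tilde g$ is a polynomial of degree less than $r$. It is bounded by $C_rb^{r-1/2}$ at the equally spaced points $t_0+b,\dots,t_0+rb$. By Lagrange interpolation, a bound of the same form holds on the whole window. The windows cover $\{1,\dots,m\}$, so (a) follows.

(b) An integer random variable $\xi$ with $\E|\xi|=\mu$ has $H(\xi)\le C\sqrt\mu$. Indeed, the entropy of $|\xi|$ is at most that of a geometric variable of mean $\mu$, namely $\log_2(1+\mu)+\mu\log_2(1+1/\mu)$. The sign adds at most $\min\{1,\mu\}$.

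Since $|[w]|\le(2w)^8$, we have $\E|\xi_I|\le C2^{-3i}$ at level $i$. The entropies of the $\xi_I$ therefore sum to at most $C\sum_in2^i2^{-3i/2}\le Cn$.

With $\zeta_k=0$ for $k\le0$, the sequence $(\zeta_k)$ is determined by its $r$th differences. The $r$th difference at $k$ is within $2^{r-1}$ of $b^{1/2-r}(\chi^{*r}*Y)(kb)$, where $\chi$ is the indicator of $\{0,\dots,b-1\}$. As $\|\chi^{*r}\|_2\le b^{r-1/2}$, each difference has first absolute moment, and hence entropy, at most $C_r$. Subadditivity of entropy gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{codes}(ii)]
We choose $\mathcal C$ so that, with probability at least $1/2$, some $s$-sparse $z$ satisfies
\begin{equation}\label{invisible}
\|z\|_2\ge1,\qquad\|D^{-r}\Phi z\|_\infty\le C_r(m/\ell_*)^{r-1/2}.
\end{equation}
This suffices. For $t=c_r\Delta(m/\ell_*)^{-r+1/2}$, we then have $\|D^{-r}\Phi(\pm tz)\|_\infty<\Delta/2$. By induction on the index, the greedy scheme outputs $q=0$ for both signals $\pm tz$. Every decoder therefore errs by at least $t$ on one of them.

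Let $k=\max\{1,\lfloor s/16\rfloor\}$. By \cite[Lemma 10.12]{FR}, there are at least $(N/4k)^{k/2}$ subsets of $\{1,\dots,N\}$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements. Let $\mathcal X$ be the set of their indicator vectors, normalized to unit length. Differences of distinct elements of $\mathcal X$ are $s$-sparse and have length at least $1$. Since $N\ge m\ge C\ell_*$, we may assume $N\ge16$, and then
\[
\log_2|\mathcal X|\ge2c_1s\log(eN/s)
\]
for an absolute constant $0<c_1\le1$.

Let $C_0\ge1$ be the constant in Lemma \ref{coding}(b), and put $n=\lfloor c_1\ell_*/(8C_0)\rfloor$. When $n\ge1$, let $F$ be the corresponding map. By Khintchine's inequality, the moment hypothesis of the lemma holds for a Bernoulli matrix applied to any unit vector. There are three cases.

\emph{Case 1: $n=0$.} Then $\ell_*\le C_r$. Take $\mathcal C=\{-1,1\}^m$ and $z=e_1$. By Kolmogorov's inequality, all partial sums of $\Phi_1$ are bounded by $2\sqrt m$ with probability at least $3/4$. On this event $\|D^{-r}\Phi z\|_\infty\le2m^{r-1/2}$, which gives \eqref{invisible}.

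\emph{Case 2: $n\ge1$ and $h\ge\ell_*/2$.} For $Y$ uniform on $\{-1,1\}^m$, we have $H(F(Y))\le C_0n\le h$. So $F$ is constant on a set $\mathcal C$ of at least $2^{m-h}$ sign vectors. By Lemma \ref{coding}(a), the vector $z=e_1-e_2$ always satisfies \eqref{invisible}.

\emph{Case 3: $n\ge1$ and $h<\ell_*/2$.} Then $|\mathcal X|\ge2^{c_1\ell_*}\ge2^{8C_0n}$. Take $\mathcal C=\{-1,1\}^m$. The variables $F(\Phi x)$, $x\in\mathcal X$, have a common law, of entropy at most $C_0n$. Let $\mathcal T$ be the set of its atoms of mass at least $2^{-4C_0n}$. Then $|\mathcal T|\le2^{4C_0n}<|\mathcal X|/2$, and Markov's inequality gives $\Prob(F(\Phi x)\notin\mathcal T)\le1/4$.

By Markov's inequality again, with probability at least $1/2$, at least half of the $x\in\mathcal X$ satisfy $F(\Phi x)\in\mathcal T$. Two of them then share the same value. By Lemma \ref{coding}(a), their difference satisfies \eqref{invisible}.
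\end{proof}

The signals in this proof have small amplitude. Part (ii) thus concerns the class of all sparse signals, as part (i) does. It makes no claim about signals whose non-zero entries are bounded below.

\begin{remark}\label{level}
A Bernoulli matrix satisfies \eqref{sb} with an absolute $\kappa$ and $L=c\ell$ for every $\ell\ge Cs$. To see this, apply Proposition \ref{hw} after projecting along the affine subspace. By Theorem \ref{codes}(ii) with $h=0$, the conclusion of Theorem \ref{main} requires $\ell\ge c_rs\log(eN/s)$ for this matrix. So neither Theorem \ref{main} nor Theorem \ref{convex} can hold with $L$ of smaller order than $s\log(eN/s)$.

Nor can $Q_{2s}$ be replaced by $Q_0$ in Theorem \ref{main}. Columns spread uniformly over a long segment through the origin, in a direction not annihilated by $W_\ell$, have arbitrarily small $Q_0$ but form a matrix of rank one.
\end{remark}

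\section{Generalization}\label{sec:general}

The proof of Theorem \ref{codes}(i) uses only that no sign vector has probability above $2^{h-m}$. So the columns may come from different, non-uniform sources. Theorem \ref{main} gives a counterpart for continuous distributions with arbitrary tails.

\begin{corollary}
Let $\Phi$ have independent columns and let $h\ge0$. Suppose that for every $k$, each $k$-dimensional orthogonal projection of each column has a density bounded by $e^hK^k$. If $\ell\ge C(s\log(eN)+h)$, then with probability at least $1-e^{-\ell/32}$, every $s$-sparse $x$ and every feasible $s$-sparse $\hat x$ satisfy
\[
\|x-\hat x\|_2\le C_rK\Delta\,(m/\ell)^{-r+1/2}.
\]
\end{corollary}

\begin{proof}
Let $E\subset\R^\ell$ be affine with $\dim E\le2s\le\ell/2$. Then $\dist(W_\ell\Phi_j,E)$ is the distance from a fixed point to an orthogonal projection of $\Phi_j$ of dimension $k\ge\ell/2$. For $\kappa=1/(50K)$, this distance is at most $\kappa\sqrt\ell$ with probability at most
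\[
e^hK^k(2\pi e/k)^{k/2}(\kappa\sqrt\ell)^k\le e^{h-2k}\le e^{-\ell/2}.
\]
Apply Theorem \ref{main} with $L=\ell/2$.
\end{proof}

If the entries of a vector are independent with densities at most $1$, then its $k$-dimensional projections have densities at most $C^k$ \cite[Theorem 1.1]{RV15}. The corollary therefore covers, for example, columns of independent Cauchy entries, each column conditioned on an arbitrary event of probability at least $e^{-h}$.

It also covers isotropic log-concave columns, whose $k$-dimensional projections have densities at most $C^k$ by the slicing theorem of Klartag and Lehec \cite{KL}. For such columns, the RIP of $W_\ell\Phi$ can require $\ell\gtrsim s\log^2(eN/s)$ \cite{ALPT}.

\section{Conclusion}\label{sec:conclusion}

For matrices with independent columns, the error bound \eqref{rate} follows from a small ball condition that can be checked one column at a time. Restricting every column to a code of redundancy $h$ adds only $O(h)$ to the dimension $\ell$, and this is sharp.

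One gap remains. We do not know whether $(Cd^6)^s$ can be replaced by $C^s$ in Theorem \ref{rmt}. This would turn $\log(eN)$ into $\log(eN/s)$ in Theorem \ref{main}, which changes the order only when $s=N^{1-o(1)}$.

\begin{thebibliography}{99}

\bibitem{ALPT} R.~Adamczak, A.~E. Litvak, A.~Pajor, and N.~Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. \emph{Constr. Approx.}, 34, 2011.

\bibitem{AY} A.~Arian and \"O.~Y{\i}lmaz. On one-stage recovery for $\Sigma\Delta$-quantized compressed sensing. arXiv:1911.07525.

\bibitem{Beckner} W.~Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 102, 1975.

\bibitem{BLPY} J.~Blum, M.~Lammers, A.~M. Powell, and \"O.~Y{\i}lmaz. Sobolev duals in frame theory and Sigma-Delta quantization. \emph{J. Fourier Anal. Appl.}, 16, 2010.

\bibitem{BC} S.~G. Bobkov and G.~P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. \emph{J. Math. Sci.}, 199, 2014.

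\bibitem{CRT} E.~J. Cand\`es, J.~Romberg, and T.~Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59, 2006.

\bibitem{DD} I.~Daubechies and R.~DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann. of Math.}, 158, 2003.

\bibitem{Donoho} D.~L. Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

\bibitem{FK} J.-M. Feng and F.~Krahmer. An RIP-based approach to $\Sigma\Delta$ quantization for compressed sensing. arXiv:1405.0237.

\bibitem{FKS} J.-M. Feng, F.~Krahmer, and R.~Saab. Quantized compressed sensing for partial random circulant matrices. arXiv:1702.04711.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GLPSY} C.~S. G\"unt\"urk, M.~Lammers, A.~M. Powell, R.~Saab, and \"O.~Y{\i}lmaz. Sobolev duals for random frames and $\Sigma\Delta$ quantization of compressed sensing measurements. \emph{Found. Comput. Math.}, 13, 2013.

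\bibitem{Hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem{HS} T.~Huynh and R.~Saab. Fast binary embeddings, and quantized compressed sensing with structured matrices. arXiv:1801.08639.

\bibitem{KL} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044.

\bibitem{KSY} F.~Krahmer, R.~Saab, and \"O.~Y{\i}lmaz. Sigma-Delta quantization of sub-Gaussian frame expansions and its application to compressed sensing. \emph{Inf. Inference}, 3, 2014.

\bibitem{LM} G.~Lecu\'e and S.~Mendelson. Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.}, 19, 2017. Numbering as in arXiv:1401.2188.

\bibitem{Livshyts} G.~V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding. \emph{J. Anal. Math.}, 145, 2021.

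\bibitem{RV08} M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.}, 218, 2008.

\bibitem{RV13} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem{RV15} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.

\bibitem{SWY} R.~Saab, R.~Wang, and \"O.~Y{\i}lmaz. Quantization of compressive samples with stable and robust recovery. \emph{Appl. Comput. Harmon. Anal.}, 44, 2018.

\bibitem{Siegel} G.~Siegel. Upper bounds for the concentration function in a Hilbert space. \emph{Theory Probab. Appl.}, 26, 1982.

\bibitem{Tikhomirov} K.~Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. \emph{Israel J. Math.}, 212, 2016.

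\end{thebibliography}
\end{document}
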